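\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb,float}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
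\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Eigengap Exponent of Stochastic PCA\\ on Sparse Data is $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The VR-PCA algorithm finds the top principal component of $n$ bounded points
with $\Ocal(1)$ non-zero entries each, and eigengap $\lambda$, in time
$\tO(n+\lambda^{-2})$. It was conjectured that the exponent $2$ can be reduced
to $1$. We show that it can be reduced to $4/3$, and give two senses in which
it can be reduced no further. First, any algorithm which makes
polylogarithmically many passes over the data, keeps $M$ bits and draws $q$
random samples must have $\sqrt{M}(q+M)=\tilde\Omega(\lambda^{-2})$, and hence
$q+M=\tilde\Omega(\lambda^{-4/3})$. This holds even with a warm start and two
non-zeros per point. Second, a runtime exponent below $4/3$, by any method,
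would solve general positive definite systems polynomially faster than
conjugate gradients, in a range of sparsity and condition number. Our algorithm
runs in time $\tO(n+\lambda^{-4/3})$, and attains the entire tradeoff between
memory and samples up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:introduction}

We study the cost of finding the top principal component of a sparse dataset.
The input consists of points $\bx_1,\ldots,\bx_n\in\reals^d$ of norm at most
$1$, whose covariance matrix
\[
A=\frac1n\sum_{i=1}^n\bx_i\bx_i^\top
\]
has eigenvalues $s_1\geq s_2\geq\ldots$ with $s_1-s_2\geq\lambda$, for a known
$\lambda\in(0,1]$. We seek a unit vector $\bw$ with
$\inner{\bw,\bv_1}^2\geq1-\epsilon$, where $\bv_1$ is the top eigenvector. We
write $d_i$ for the number of non-zeros in $\bx_i$, and $d_s\geq1$ for an upper
bound on their average. Unused coordinates can be discarded, so we assume
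$d\leq d_sn$. The notation $\tO,\tilde\Omega$ hides polylogarithmic factors in
$n,d,1/\lambda$ and $1/\epsilon$.

Shamir's VR-PCA algorithm \cite{shamir} alternates between full passes over the
data and cheap steps on random points, following the variance reduction method
of \cite{svrg}. Given a warm start, namely a unit vector $\bw_0$ with
$\inner{\bw_0,\bv_1}\geq1/\sqrt2$, its runtime is
\begin{equation}\label{eq:vrpca}
\Ocal\left(d_s\left(n+\frac1{\lambda^2}\right)\log\frac1\epsilon\right).
\end{equation}
This is nearly linear in the size of the data when $\lambda\geq n^{-1/2}$. The
same paper asks whether the $1/\lambda^2$ term is necessary, and conjectures,
by analogy with strongly convex optimization, that it can be replaced by
$1/\lambda$.

Shift-and-invert methods \cite{gh,ghj} later removed the need for a warm start.
For points with $\Ocal(1)$ non-zeros they take time $\tO(n+s_1/\lambda^2)$, or
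$\tO(n+n^{3/4}s_1^{1/4}/\sqrt\lambda)$ with acceleration; see \cite{gs}, which
also treats numerically sparse data. In the worst case over $s_1$, these bounds
are still nearly linear only for $\lambda\geq n^{-1/2}$. The known lower bounds
do not explain this threshold. Those for matrix-vector queries \cite{ser,bhsw}
do not let the algorithm see individual points. Those for i.i.d.\ samples
\cite{ghj,al} do not let it pass over the data. The memory lower bounds of
\cite{px} concern a single pass over dense points.

In this paper, we show that for sparse data the right exponent lies strictly
between the proved value $2$ and the conjectured value $1$. Our results are the
following.
\begin{itemize}
\item Among algorithms which access the data by polylogarithmically many passes
and by random samples, the $1/\lambda^2$ term is necessary if the memory is
that of VR-PCA. More memory helps, but memory and samples together must be at
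least $\tilde\Omega(\lambda^{-4/3})$ (\thmref{thm:lower}). This result is
unconditional.
\item For unrestricted algorithms, a runtime of $\tO(n+\lambda^{-p})$ with
$p<4/3$ would give a nearly linear time solver for general positive definite
systems with a polynomially large condition number (\thmref{thm:reduction}).
\item There is an algorithm with runtime
$\tO(\sum_id_i^2+(d_s/\lambda)^{4/3})$, which also matches the first lower
bound at every memory size (\thmref{thm:upper}). For points with $\Ocal(1)$
non-zeros, it extends the nearly linear regime from $\lambda\geq n^{-1/2}$ to
$\lambda\geq n^{-3/4}$.
\end{itemize}

The exponent has a simple source. A dense $N\times N$ matrix of unit spectral
norm can have entries of size $N^{-1/2}$, whose absolute values add up to
$N^{3/2}$. If we encode each entry by points with two non-zeros, then the norm
constraint forces us to scale the matrix down by $N^{3/2}$. So a dataset with
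eigengap $\lambda$ can hide a dense problem of size $N^2=\lambda^{-4/3}$. Our
algorithm shows that it cannot hide anything harder.

\section{Lower Bounds}\label{sec:lower}

A \emph{$(P,M,q)$-algorithm} reads $\bx_1,\ldots,\bx_n$ in this order, $P$
times, and keeps a state of $M$ bits between consecutive points. It also has
free access, at all times, to its random bits, to a warm start $\bw_0$, and to
$q$ pairs $(i,\bx_i)$ whose indices are drawn independently and uniformly. Its
output is any function of the final state and of this free information. There
is no restriction on computation. For constant $\epsilon$, VR-PCA has
$P=\Ocal(1)$ and $q=\Ocal(1/\lambda^2)$, and stores $\Ocal(d)$ numbers.

\begin{theorem}\label{thm:lower}
There is a numerical constant $c>0$ for which the following holds. Suppose that
$\lambda\in(0,\frac12]$ and the integers $P,M\geq1$, $q\geq0$ satisfy
\begin{equation}\label{eq:tradeoff}
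\sqrt M\,(q+M)~\leq~\frac{c}{\lambda^2P^{13}\log^4(1/\lambda)}.
\end{equation}
Then there are $d=\Ocal(P^{5/2}\sqrt M\log(1/\lambda))$,
$n=\Ocal(P^2/\lambda^2)$ and a unit vector $\bw_0\in\reals^d$, such that for
every $(P,M,q)$-algorithm there is a dataset with these properties:
\begin{itemize}
\item Every point has exactly two non-zero entries, both of magnitude
$1/\sqrt2$.
\item $s_1-s_2\geq\lambda$ and $\inner{\bw_0,\bv_1}\geq1/\sqrt2$.
\item The output satisfies $\inner{\bw,\bv_1}^2\geq0.99$ with probability less
than $1/2$.
\end{itemize}
\end{theorem}

The proof appears in \secref{sec:prooflower}, and also applies to arbitrarily
large $n$. To interpret the result, let $P$ be polylogarithmic. Then
$d=\tO(\sqrt M)$, so a polylogarithmic $M$ is enough to store $\Ocal(d)$
numbers at polylogarithmic precision. Hence any algorithm with the memory of
VR-PCA needs $\tilde\Omega(\lambda^{-2})$ samples. For arbitrary $M$, the left
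side of \eqref{eq:tradeoff} is at most $(q+M)^{3/2}$, so we need
$q+M=\tilde\Omega(\lambda^{-4/3})$. In both conclusions we may allow
$\lambda^{-o(1)}$ passes, at a loss of $o(1)$ in the exponent.

\thmref{thm:lower} bounds the resources used in addition to the passes. It is
not a lower bound on total runtime, and no argument which only counts
information can give a superlinear runtime bound for algorithms that may store
the whole input. For these we give a reduction. Runtimes count arithmetic
operations, including square roots.

\begin{theorem}\label{thm:reduction}
Suppose that some algorithm, given a warm start, solves the problem with
probability $2/3$ in time $\tO(n+\lambda^{-p})$ whenever every point has at
most two non-zeros. Let $Q$ be any symmetric $N\times N$ matrix with
$\kappa^{-1}I\preceq Q\preceq I$ and at most $D$ non-zeros per row. Then for
any $\bb$ and $\zeta\in(0,1)$, we can find with probability $2/3$ a vector
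$\by$ with $\norm{\by-Q^{-1}\bb}\leq\zeta\norm{Q^{-1}\bb}$, in time
\[
\left(ND+(\kappa N\sqrt D)^p\right)\mathrm{polylog}(N\kappa/\zeta).
\]
\end{theorem}

For $1\leq p<4/3$, let $a=(4-3p)/(p+2)>0$, $D=N^{1-a}$ and $\kappa=N^a$. The
runtime above is then $ND=N^{2-a}$ up to logarithmic factors, whereas conjugate
gradients take time $ND\cdot N^{a/2}$. We know of no such solver, and since its
runtime is subquadratic, it would not follow from treating $Q$ as a dense
matrix even if the matrix multiplication exponent were $2$. The conjectured
value $p=1$ would also solve every dense system with $\kappa\leq\sqrt N$ in
time $\tO(N^2)$. Reductions from general linear systems have been used as
evidence of hardness before, notably in \cite{kz}.

\section{Algorithm and Analysis}\label{sec:alg}

As in \cite{gh,ghj}, we reduce the problem to a few linear systems in
$B=zI-A$, where $z\geq s_1+\lambda/4$. The new component is the solver for
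these systems, which appears as Algorithm~\ref{alg:solve}. It has a parameter
$\ell\in[1,(d_s/\lambda)^{2/3}]$, which controls its memory.

Give each coordinate $k$ the weight $\rho_k=\frac1n\sum_id_ix_{i,k}^2$, and
note that $\sum_k\rho_k\leq d_s$. Let $R=4096$, and for $j=0,1,\ldots$ define
\[
\mu_j=\frac{\lambda R^j}{4},\qquad z_j=z+\mu_j-\mu_0,\qquad B_j=z_jI-A.
\]
Let $J$ be the first index with $\mu_J\geq1$. For $j<J$, let
\[
\ell_j=\min\left\{\ell,\left(\frac{d_s}{\mu_j}\right)^{2/3}\right\},\qquad
H_j=\left\{k:\rho_k>\frac{d_s}{\ell_j}\right\},\qquad
m_j=\left\lceil\frac{1200R\,d_s}{\ell_j\mu_j^2}\right\rceil.
\]
The sets $H_0\supseteq H_1\supseteq\ldots$ of \emph{heavy} coordinates satisfy
$|H_j|\leq\ell_j$. We write $\bx_H$ for $\bx$ with its entries outside $H$ set
to zero, and $A_H=\frac1n\sum_i(\bx_i)_H(\bx_i)_H^\top$. One pass computes the
weights, and a second computes $A_{H_0}$, which contains every $A_{H_j}$.

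\begin{center}
\begin{minipage}{0.85\textwidth}
\begin{algorithm}[H]
\caption{$\Solve_j(\bb)$, an approximation of $B_j^{-1}\bb$}\label{alg:solve}
\begin{algorithmic}
\STATE If $j=J$, return $\bb/z_J$
\STATE $\by=\mathbf{0}$
\FOR{$t=1,2,\ldots,8R$}
  \STATE Draw a fresh batch $S$ of $m_j$ independent uniformly random points
  \STATE $\br=\bb-z_j\by+A_{H_j}\by+\frac{1}{m_j}\sum_{\bx\in S}
         \left(\bx\inner{\bx,\by}-\bx_{H_j}\inner{\bx_{H_j},\by}\right)$
  \STATE $\by=\by+\Solve_{j+1}(\br)$
\ENDFOR
\STATE Return $\by$
\end{algorithmic}
\end{algorithm}
\end{minipage}
\end{center}

The vector $\br$ is an unbiased estimate of the residual $\bb-B_j\by$, in which
the heavy block is exact and only the rest of $A$ is sampled. In the Euclidean
norm this need not reduce the variance by much, because of the entries which
link heavy and light coordinates. In the norm induced by $B_j^{-1}$, it reduces
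the worst-case variance from $1/\mu_j^2$ to $\Ocal(d_s/(\ell_j\mu_j^2))$. The
recursion lets us take steps in that norm. Balancing the sampling cost
$d_s^2/(\ell_j\mu_j^2)$ against the cost $\ell_j^2$ of the heavy block gives
$(d_s/\mu_j)^{4/3}$. Since $4/3>1$, this decays fast enough in $j$ to pay for
the recursive calls.

\begin{remark}
Several ingredients are familiar. Recursive preconditioning is the basis of
fast Laplacian solvers \cite{st}, with fresh randomness at each step in
\cite{js}, and chains of shifted matrices appear in \cite{klmms}. Keeping large
entries and sampling small ones goes back to \cite{am}, and is applied within
each data point in \cite{gs}.
\end{remark}

\begin{remark}
A direct implementation spends $\Omega(d)$ time on every step.
Appendix~\ref{app:sparse} avoids this by a recursive version of the lazy
updates of \cite{shamir}.
\end{remark}

\begin{theorem}\label{thm:upper}
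For any $\ell\in[1,(d_s/\lambda)^{2/3}]$ and $\epsilon\in(0,1)$, there is an
algorithm which needs no warm start, and with probability at least $0.9$
returns a unit vector $\bw$ with $\inner{\bw,\bv_1}^2\geq1-\epsilon$. It makes
$\Ocal(\log^3(2d/(\lambda\epsilon)))$ passes, draws
$\tO(d_s/(\ell\lambda^2))$ samples, stores $\tO(d+\ell^2)$ numbers, and has
expected runtime
\[
\tO\left(d_sn+\sum_{i=1}^n\min\{d_i,\ell\}^2+\frac{d_s^2}{\ell\lambda^2}\right).
\]
\end{theorem}

The proof appears in \secref{sec:proofupper}. For points with $\Ocal(1)$
non-zeros, the choice $\ell=\lambda^{-2/3}$ gives runtime
$\tO(n+\lambda^{-4/3})$, and the choice $\ell=\min\{\sqrt M,\lambda^{-2/3}\}$
matches \thmref{thm:lower} for every $M$. As in \cite{shamir}, we analyze the
algorithm in exact arithmetic, and this comparison counts each stored number as
polylogarithmically many bits.

\section{Proof of \thmref{thm:lower}}\label{sec:prooflower}

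The hard dataset encodes a chain of random rotations $U_1,U_2,\ldots$, and its
top eigenvector contains the vectors $U_j\cdots U_1\bu$ for a known $\bu$. We
show that each pass advances along the chain by at most one step. This is a
continuous form of pointer chasing \cite{nw,gm}, placed on the path matrix
familiar from first-order lower bounds \cite{nesterov}. Quadratic memory bounds
for other geometric problems appear in \cite{dks,mssv}. We use the following
conventions:
\begin{itemize}
\item We set $L=P+1$, $K=4L+3$, $d=KN$ and $\theta=\lambda d^2K^2$. The
integers $N$ and $m$ are chosen in Part III, where we verify that
\begin{equation}\label{eq:cond}
2L\leq N,\qquad 1\leq m\leq N-2,\qquad
\theta^2\leq\frac{N}{16\log N},\qquad (L+1)\gamma+1\leq10^{-4}N,
\end{equation}
with $\Ical=PM+q\theta^2/N$ and $\gamma=\Ical/m+6m\log N$. In particular,
$N\geq10^4$.
\item Logarithms are natural, $V_k$ is the volume of the unit ball in
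$\reals^k$, and $\tau=N^{-2}$.
\item For a random vector $\by$ in the unit ball of $\reals^N$, its
\emph{deficiency} is $\Delta(\by)=\log V_N-h(\by)$, where $h$ is differential
entropy. This is its relative entropy with respect to the uniform law.
Similarly, $\Delta(\by|Z)=\log V_N-h(\by|Z)$. By the variational formula for
relative entropy,
\begin{equation}\label{eq:dv}
\E f(\by)~\leq~\Delta(\by)+\log\E\, e^{f(\xi)},
\qquad\text{where $\xi$ is uniform on the ball.}
\end{equation}
\end{itemize}

\subsection*{Part I: Constructing the Dataset}

Split the $d$ coordinates into $K$ blocks of size $N$, indexed by
$j=-(2L+2),\ldots,2L$. Let $\bu=(1,\ldots,1)/\sqrt N$, and let
$U_1,\ldots,U_{2L}$ be independent Haar-distributed orthogonal matrices. Let
$T$ be the symmetric block tridiagonal matrix with zero diagonal blocks, whose
block $(j,j-1)$ is $\bu\bu^\top$ for $j\leq0$ and $U_j$ for $j\geq1$. Define
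$\bu_j=\bu$ for $j\leq0$, and $\bu_j=U_j\bu_{j-1}$ for $j\geq1$.

\begin{lemma}\label{lem:spectrum}
The eigengap of $T$ is at least $8/K^2$. Its top eigenvector $\bv$ has blocks
$\phi_j\bu_j$, for fixed numbers $\phi_j>0$ satisfying $\sum_j\phi_j^2=1$,
$\sum_{j>L}\phi_j^2\geq0.02$ and $\sum_{j\leq0}\phi_j^2\geq\frac12+\frac1{K+1}$.
\end{lemma}
\begin{proof}
Conjugating $T$ by $\mathrm{diag}(I,\ldots,I,U_1,U_2U_1,\ldots)$ turns each
$U_j$ into $I$. So $T$ is orthogonally equivalent to the direct sum of the
adjacency matrix of a path on $K$ vertices, $N-1$ copies of that of a path on
$2L+1$ vertices, and a zero matrix. With $\alpha=\pi/(K+1)$, its top two
eigenvalues are $2\cos\alpha$ and $2\cos2\alpha$. Since $\sin x\geq2x/\pi$ on
$[0,\pi/2]$, their difference is
$4\sin\frac{3\alpha}2\sin\frac\alpha2\geq12/(K+1)^2\geq8/K^2$. The top
eigenvector has $\phi_j=\sin((2L+1-j)\alpha)/\sqrt{2L+2}$. As $L\geq2$,
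\[
\sum_{j>L}\phi_j^2~\geq~\sum_{k=1}^L\frac{k^2}{(2L+2)^3}
~=~\frac{L(2L+1)}{48(L+1)^2}~\geq~0.02.
\]
The last claim holds since $\phi$ is symmetric around $j=-1$, and
$\phi_{-1}^2=2/(K+1)$.
\end{proof}

Let $\bw_0$ be the normalized restriction of $\bv$ to the blocks $j\leq0$. It
does not depend on the $U_j$, and
$\inner{\bw_0,\bv}\geq\frac1{\sqrt2}+\frac1{3K}$.

For each pair of coordinates $a<b$, let $\beta_{ab}$ be $\theta T_{ab}$ clipped
to $[-1,1]$. The dataset contains $n_0$ points $(\be_a+\sigma\be_b)/\sqrt2$ for
each pair, where the signs $\sigma$ are independent given $T$, with mean
$\beta_{ab}$. We take the least $n_0$ for which
$n=n_0\binom d2\geq10^8K^2/\lambda^2$, although any larger one would do. We say
that a point \emph{belongs to} $U_j$ if its pair indexes an entry of the block
$U_j$. The other points are \emph{public}. The public points come first,
followed by those belonging to $U_{2L},U_{2L-1},\ldots,U_1$, in this order.

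\begin{lemma}\label{lem:good}
With probability at least $0.98$, we have $s_1-s_2\geq\lambda$, and
$\norm{\bv_1-\bv}\leq1/(1000K)$ for a suitable sign of $\bv_1$. In that case,
$\inner{\bw_0,\bv_1}\geq1/\sqrt2$.
\end{lemma}
\begin{proof}
An entry of $U_j$ exceeds $t$ in magnitude with probability at most
$2e^{-Nt^2/2}$. Take $t=4\sqrt{\log(N)/N}$, and note that $\theta t\leq1$ by
\eqref{eq:cond}. A union bound over at most $N^3$ entries shows that with
probability at least $0.99$ nothing is clipped. In that case,
\[
\E[A\,|\,T]=\frac1dI+\frac{\theta}{d(d-1)}T,
\]
which has top eigenvector $\bv$ and eigengap at least $8\lambda$. Given $T$,
the matrix $A$ is an average of $n$ independent matrices of Frobenius norm $1$,
so $\E\norm{A-\E[A|T]}_F^2\leq1/n$. By Markov's inequality,
$\norm{A-\E[A|T]}\leq\lambda/(1000K)$ with probability at least $0.99$. The
claims follow from Weyl's inequality and the Davis--Kahan theorem, in the form
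that a symmetric perturbation $E$ moves the top eigenvector by at most
$2^{3/2}\norm E$ divided by the eigengap \cite{yws}.
\end{proof}

\subsection*{Part II: Applying a Partially Known Rotation}

The main step is \lemref{lem:step} below. It says that if little is known about
a rotation $U$ and about a vector $\by$, then little is known about $U\by$,
even after $\by$ is revealed. We add a small amount of noise so that all the
relevant densities exist.

\begin{lemma}\label{lem:density}
Fix linearly independent $\by_1,\ldots,\by_i\in\reals^N$ with $i\leq N-2$, and
let $r$ be the distance from $\by_i$ to the span of $\by_1,\ldots,\by_{i-1}$.
Let $U$ be Haar-distributed, and let $\xi$ be independent and uniform on the
unit ball. Given $U\by_1,\ldots,U\by_{i-1}$, the density of
$(1-\tau)U\by_i+\tau\xi$ is everywhere at most
$2N^{2i+2}r^{-(N-i-1)}/V_N$.
\end{lemma}
\begin{proof}
Conditionally, $U\by_i$ is uniform on a sphere of radius $r$ in an affine
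subspace of dimension $k=N-i+1$. The projection of such a vector onto $k-2$ of
these dimensions is uniform on a ball of radius $r$. Therefore,
$(1-\tau)U\by_i$ falls in a given ball of radius $\tau$ with probability at
most $(\tau/((1-\tau)r))^{k-2}$. The density in question is such a probability
divided by $\tau^NV_N$. It remains to use $\tau=N^{-2}$ and
$(1-\tau)^{-N}\leq2$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $U,\by,\xi$ be independent, where $U$ is orthogonal with law $\nu$, $\by$
lies in the unit ball, and $\xi$ is uniform on the unit ball. Then
$\by'=(1-\tau)U\by+\tau\xi$ satisfies, for any integer $1\leq m\leq N-2$,
\[
\Delta(\by'\,|\,\by)~\leq~\Delta(\by)+\frac{\KL(\nu\,\|\,\mathrm{Haar})}{m}+6m\log N.
\]
\end{lemma}

It is essential that the coefficient of $\Delta(\by)$ is exactly $1$: any
larger constant would limit the argument to $\Ocal(\log N)$ passes. The proof
applies one rotation to several independent copies of $\by$, in the spirit of
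the bounds on marginal densities in \cite{dpp}.

\begin{proof}
We may assume that the right side is finite, so $\by$ has a density. Take
independent copies $(\by_i,\xi_i)$ of $(\by,\xi)$ for $i=1,\ldots,m$, and let
$\by'_i=(1-\tau)U\by_i+\tau\xi_i$, with the same $U$ throughout. Let $r_i>0$ be
the distance from $\by_i$ to the span of $\by_1,\ldots,\by_{i-1}$.

Fix $\by_1,\ldots,\by_m$. Let $f_\nu$ be the joint density of
$\by'_1,\ldots,\by'_m$, and let $f$ be this density when $U$ is
Haar-distributed instead. By \lemref{lem:density} and the chain rule for
densities,
\[
\sup f~\leq~\prod_{i=1}^m\frac{2N^{2i+2}r_i^{-(N-i-1)}}{V_N}.
\]
By the data processing inequality,
\[
\int f_\nu\log f_\nu~=~\KL(f_\nu\|f)+\int f_\nu\log f
~\leq~\KL(\nu\,\|\,\mathrm{Haar})+\log\sup f.
\]
Now average over $\by_1,\ldots,\by_m$. Subadditivity of entropy gives
$h(\by'_1,\ldots,\by'_m|\by_1,\ldots,\by_m)\leq m\,h(\by'|\by)$, so
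\begin{equation}\label{eq:sum}
m\,\Delta(\by'|\by)~\leq~\KL(\nu\,\|\,\mathrm{Haar})
+\sum_{i=1}^m\left(\log(2N^{2i+2})+(N-i-1)\,\E\log\frac1{r_i}\right).
\end{equation}

To bound the last term, fix $\by_1,\ldots,\by_{i-1}$ and let $k=N-i+1$. If
$\by_i$ were uniform on the ball, its projection onto the $k$-dimensional
orthogonal complement of these vectors would have density at most
$V_{i-1}/V_N$. We would then have
\[
\E\,r_i^{-(k-2)}~\leq~\frac{V_{i-1}}{V_N}\,kV_k\int_0^1r\,dr
~=~\frac{kV_kV_{i-1}}{2V_N}~\leq~N^i.
\]
The last step holds because the unit ball contains the product of a
$k$-dimensional ball of radius $\sqrt{1-1/N}$ and an $(i-1)$-dimensional ball
of radius $1/\sqrt N$, so that $V_N\geq\frac12V_kV_{i-1}N^{-(i-1)/2}$. By
\eqref{eq:dv}, for the actual law of $\by_i$ we get
\[
(N-i-1)\,\E\log\frac1{r_i}~\leq~\Delta(\by)+i\log N.
\]
So each summand in \eqref{eq:sum} is at most $\Delta(\by)+6m\log N$, and
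dividing by $m$ proves the lemma.
\end{proof}

\subsection*{Part III: Analyzing the Algorithm's Passes}

We simulate the algorithm by a protocol among $2L$ players. Player $j$ holds
$U_j$, the points belonging to it, and an independent vector $\xi_j$, uniform
on the unit ball, which is used only in the analysis. The algorithm's random
bits, the public points and the $q$ sample indices form the public randomness.

There are $L=P+1$ rounds, and in each of them the players speak in the order
$2L,\ldots,1$. In the first round, each player announces the signs of its
sampled points. Each later round simulates a pass: every player runs the
algorithm on its own points, and announces the resulting state. Let $\Pi_t$
consist of the public randomness and the first $t$ rounds. The output $\bw$ is
a function of $\Pi_L$.

The players' inputs are independent, and each message is a function of the
speaker's input and the preceding transcript. By induction over the messages,
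the inputs remain independent given any prefix of the transcript, and a message
does not change the conditional law of the other players' inputs. Also, $\xi_j$
remains uniform and independent of $U_j$.

\begin{lemma}\label{lem:info}
For every $j$, the mutual information between $U_j$ and $\Pi_L$ is at most
$\Ical$.
\end{lemma}
\begin{proof}
In the chain rule for mutual information, only the messages of player $j$
contribute. Its $P$ states contribute at most $PM$. Given $U_j$, the signs at
distinct sampled indices are independent, and a sign with mean $\beta$ has
relative entropy at most $\beta^2$ with respect to a fair sign. Each sample
falls on a uniformly random pair, so the first message contributes at most
$q\theta^2\norm{U_j}_F^2/\binom d2\leq q\theta^2/N$.
\end{proof}

Define the noisy pointers $\by_0=\bu$ and
$\by_j=(1-\tau)U_j\by_{j-1}+\tau\xi_j$. They lie in the unit ball, and satisfy
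$\norm{\by_j-\bu_j}\leq2j\tau\leq2/N$.

\begin{lemma}\label{lem:rounds}
For $0\leq t\leq L$ and $t<j\leq2L$, we have
$\Delta(\by_j|\Pi_t)\leq(t+1)\gamma$.
\end{lemma}
\begin{proof}
For $t=0$, apply \lemref{lem:density} with $i=1$ and
$r=\norm{\by_{j-1}}\geq1-2/N$. It bounds the density of $\by_j$ by
$2e^2N^4/V_N$, so $\Delta(\by_j|\Pi_0)\leq6\log N\leq\gamma$.

For $t\geq1$, let $\Pi'$ be the prefix of the transcript which ends with the
message of player $j$ in round $t$. Given $\Pi'$, the pointer $\by_{j-1}$ and
the rest of this round are functions of the inputs of players $1,\ldots,j-1$,
which are independent of $(U_j,\xi_j)$. Hence
\[
\Delta(\by_j|\Pi_t)~\leq~\Delta(\by_j|\Pi_t,\by_{j-1})~=~\Delta(\by_j|\Pi',\by_{j-1}).
\]
Those players have not yet spoken in round $t$ when $\Pi'$ ends, so
$\Delta(\by_{j-1}|\Pi')=\Delta(\by_{j-1}|\Pi_{t-1})$. Apply \lemref{lem:step}
conditionally on $\Pi'$, and take expectations. The expected relative entropy
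term is the mutual information between $U_j$ and $\Pi'$, which is at most
$\Ical$. We get
$\Delta(\by_j|\Pi_t)\leq\Delta(\by_{j-1}|\Pi_{t-1})+\gamma$, which completes
the induction.
\end{proof}

We can now bound the success probability. Let $\hat\bw_j$ be the $j$-th block
of $\bw$, normalized to unit length (or any unit vector if the block is zero).
For $\xi$ uniform on the ball and a fixed unit vector $\hat\bw$, the even
moments of $\sqrt N\inner{\hat\bw,\xi}$ are at most those of a standard
Gaussian, so $\E\exp(N\inner{\hat\bw,\xi}^2/4)\leq\sqrt2$. Using \eqref{eq:dv}
conditionally on $\Pi_L$, then \lemref{lem:rounds} and \eqref{eq:cond}, we get
for every $j>L$ that
\[
\E\inner{\hat\bw_j,\bu_j}^2~\leq~2\,\E\inner{\hat\bw_j,\by_j}^2+\frac8{N^2}
~\leq~\frac{8((L+1)\gamma+1)}N+\frac8{N^2}~\leq~10^{-3}.
\]
By the Cauchy--Schwarz inequality and \lemref{lem:spectrum},
\[
\inner{\bw,\bv}^2~\leq~\sum_j\phi_j^2\inner{\hat\bw_j,\bu_j}^2
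~\leq~0.98+\sum_{j>L}\phi_j^2\inner{\hat\bw_j,\bu_j}^2.
\]
So by Markov's inequality, $\inner{\bw,\bv}^2\geq0.989$ has probability at most
$1/9$. On the event of \lemref{lem:good}, $\inner{\bw,\bv_1}^2\geq0.99$ implies
$\inner{\bw,\bv}^2\geq0.989$. Therefore, some dataset in that event has success
probability at most $1/(9\cdot0.98)<1/2$.

It remains to verify \eqref{eq:cond}. Let $\Lambda=\log(1/\lambda)$, which is
at least $1$ if the constant $c$ in \eqref{eq:tradeoff} is small. With
$c_0=10^{-6}$, take
\[
N=\left\lceil c_0^{-2}L^{3/2}\Lambda\sqrt M\right\rceil,\qquad
m=\left\lfloor\frac{c_0N}{L\Lambda}\right\rfloor.
\]
The first two conditions are immediate. Since $K$ and $L$ are $\Ocal(P)$,
\eqref{eq:tradeoff} with a sufficiently small $c$ gives
\[
\lambda^2K^8N^3\Lambda\leq\frac1{16},\qquad q\lambda^2K^8NL^2\Lambda\leq c_0^4.
\]
Recall that $\theta^2=\lambda^2K^8N^4$. The first inequality implies
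$N\leq\lambda^{-2/3}$, hence $\log N\leq\Lambda$, and the third condition
follows. The second inequality and the choice of $N$ give
$\Ical\leq2c_0^4N^2/(L^2\Lambda)$. Thus
$\gamma\leq(4c_0^3+6c_0)N/L$, which implies the fourth condition. Finally,
$d=KN$ and $n\leq10^8K^2/\lambda^2+d^2$ satisfy the bounds in the theorem.

\section{Proof of \thmref{thm:reduction}}\label{sec:proofreduction}

Assume that $\norm\bb=1$, and let $\eta=\zeta/(4\kappa^2\sqrt N)$. Consider the
matrix
\[
T=\begin{pmatrix}0&\eta\bb^\top\\ \eta\bb&-Q\end{pmatrix}.
\]
Each row of $Q$ has Euclidean norm at most $1$, so each row of $T$ has $\ell_1$
norm at most $2\sqrt D$. Therefore, all the coefficients are non-negative in
the decomposition
\[
T+2\sqrt DI=\sum_{a<b}|T_{ab}|(\be_a+\sigma_{ab}\be_b)(\be_a+\sigma_{ab}\be_b)^\top
+\sum_a\Big(2\sqrt D+T_{aa}-\sum_{b\neq a}|T_{ab}|\Big)\be_a\be_a^\top,
\]
where $\sigma_{ab}$ is the sign of $T_{ab}$. There are at most
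$n_0=(D+2)(N+1)$ non-zero terms, and their traces add up to at most
$Z=2\sqrt D(N+1)$. Split a term of trace $t$ into $\lceil n_0t/Z\rceil$ equal
parts, multiply all parts by $n_0/Z$, and pad with zeros to get $n=2n_0$ terms.
Each has the form $\bx\bx^\top$, where $\norm\bx\leq1$ and $\bx$ has at most
two non-zeros. This takes time $\Ocal(ND)$, and gives a dataset with covariance
matrix $A=(T+2\sqrt DI)/(2Z)$.

The top eigenvalue $\omega$ of $T$ lies in $[0,\eta]$. By interlacing, the
second is at most $-1/\kappa$. So we may take $\lambda=1/(2Z\kappa)$. The top
eigenvector is proportional to $(1,\eta\by_\omega)$, where
$\by_\omega=(Q+\omega I)^{-1}\bb$. Since
$\norm{\eta\by_\omega}\leq\eta\kappa\leq1/4$, the first entry of $\bv_1$ is at
least $0.97$, and the first standard basis vector is a warm start.

Run the assumed algorithm with $\epsilon=(\eta\zeta/10)^2$. Write its output as
$(w,\bw')$ with $w\in\reals$, and return $\by=\bw'/(\eta w)$. If the algorithm
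succeeds, its output is within $\sqrt{2\epsilon}$ of $\pm\bv_1$, so
$|w|\geq0.9$ and
$\norm{\by-\by_\omega}\leq2\sqrt{2\epsilon}/\eta\leq\zeta/2$. Also,
$\norm{\by_\omega-Q^{-1}\bb}\leq\omega\kappa^2\leq\zeta/4$. Since
$\norm{Q^{-1}\bb}\geq1$, the theorem follows.

\section{Proof of \thmref{thm:upper}}\label{sec:proofupper}

We write $\norm\by_B^2=\by^\top B\by$. In Parts I and II we assume that
$z\geq s_1+\lambda/4$. This gives $B_0=B$, as well as
\begin{equation}\label{eq:chain}
B_j\succeq\mu_jI,\qquad B_j\preceq B_{j+1}=B_j+(R-1)\mu_jI\preceq RB_j.
\end{equation}

\subsection*{Part I: Bounding the Variance}

\begin{lemma}\label{lem:variance}
Let $j<J$, let $\bx$ be a uniformly random data point, and let
$G=A_{H_j}+\bx\bx^\top-\bx_{H_j}\bx_{H_j}^\top$. Then $\E G=A$, and for any
$\by$,
\[
\E\norm{(G-A)\by}_{B_j^{-1}}^2~\leq~\frac{6d_s}{\ell_j\mu_j^2}\norm\by_{B_j}^2.
\]
\end{lemma}
\begin{proof}
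We drop the subscript $j$, and let $a=d_s/\ell$. Since
$\ell\leq(d_s/\mu)^{2/3}$ and $\mu<1\leq d_s$, we have $a\geq\mu$. If $\bp$ is
supported outside $H$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:light}
\bp^\top A\bp~\leq~\frac1n\sum_id_i\sum_kx_{i,k}^2p_k^2~=~\sum_k\rho_kp_k^2~\leq~a\norm\bp^2.
\end{equation}
Write $\bx=\bh+\bg$ with $\bh=\bx_H$. The vector $(G-A)\by$ is the centered
version of $\bh\inner{\bg,\by}+\bg\inner{\bx,\by}$, so it suffices to bound the
second moment of the latter.

For the first term, $\norm\bh_{B^{-1}}^2\leq1/\mu$, and
$\E\inner{\bg,\by}^2\leq a\norm\by^2$ by \eqref{eq:light}. For the second, we
use
\[
B^{-1}=\frac1z\left(I+AB^{-1}\right)\preceq\frac1z\left(I+\frac A\mu\right).
\]
Together with \eqref{eq:light}, this gives
$\norm\bg_{B^{-1}}^2\leq(1+a/\mu)/z\leq2a/(z\mu)$. Moreover,
$\E\inner{\bx,\by}^2\leq z\norm\by^2$, so the factors of $z$ cancel. Overall,
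the second moment is at most
$2(a/\mu+2a/\mu)\norm\by^2\leq(6a/\mu^2)\norm\by_B^2$.
\end{proof}

\subsection*{Part II: Analyzing the Recursion}

\begin{lemma}\label{lem:solve}
For any $j\leq J$ and $\bb$, with $\by^*=B_j^{-1}\bb$, we have
$\E\norm{\Solve_j(\bb)-\by^*}_{B_j}^2\leq\frac14\norm{\by^*}_{B_j}^2$.
\end{lemma}
\begin{proof}
We use downward induction. For $j=J$ the error is $-A\by^*/z_J$, and the claim
holds since $A$ commutes with $B_J$ and $s_1/z_J\leq1/2$.

For $j<J$, write $B=B_j$ and $C=B_{j+1}$, and condition on the current iterate
$\by$. Let $\be=\by-\by^*$ and $\bg=-B\be$. Then $\br-\bg$ has mean zero. By
\lemref{lem:variance}, \eqref{eq:chain} and the choice of $m_j$,
\[
V:=\E\norm{\br-\bg}_{C^{-1}}^2~\leq~\frac{\norm\by_B^2}{200R}
~\leq~\frac{\norm\be_B^2+\norm{\by^*}_B^2}{100R}.
\]
Let $\bp=\Solve_{j+1}(\br)$. Since $B\preceq C$,
\[
\norm{\be+\bp}_B^2~\leq~\norm\be_B^2-2\inner{\bg,\bp}+\norm\bp_C^2
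~=~\norm\be_B^2-\norm\bg_{C^{-1}}^2+\norm{\bp-C^{-1}\bg}_C^2.
\]
The induction hypothesis gives
$\E\norm{\bp-C^{-1}\br}_C^2\leq\frac14\E\norm\br_{C^{-1}}^2
=\frac14(\norm\bg_{C^{-1}}^2+V)$. So the last term above has expectation at
most $\frac12\norm\bg_{C^{-1}}^2+\frac52V$. Since $C\preceq RB$, we also have
$\norm\bg_{C^{-1}}^2\geq\norm\be_B^2/R$. Therefore,
\[
\E\norm{\be+\bp}_B^2~\leq~\left(1-\frac1{4R}\right)\norm\be_B^2+\frac{\norm{\by^*}_B^2}{40R}.
\]
Initially $\be=-\by^*$, so after $8R$ steps the expected squared error is at
most $(e^{-2}+\frac1{10})\norm{\by^*}_B^2\leq\frac14\norm{\by^*}_B^2$.
\end{proof}

To account for the cost, define for $j<J$
\[
W_j=\frac{d_s^2}{\ell_j\mu_j^2}
=\max\left\{\frac{d_s^2}{\ell\mu_j^2},\left(\frac{d_s}{\mu_j}\right)^{4/3}\right\}.
\]
We have $\ell_j^2\leq W_j$, $m_j=\Ocal(W_j/d_s)$ and
$W_0=16d_s^2/(\ell\lambda^2)$. Moreover, $W_{j+1}\leq R^{-4/3}W_j=W_j/(16R)$. A
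call to $\Solve_j$ makes $(8R)^{i-j+1}$ steps at each level $j\leq i<J$, and
\begin{equation}\label{eq:work}
\sum_{i=j}^{J-1}(8R)^{i-j+1}W_i~\leq~16RW_j.
\end{equation}
Thus, a call to $\Solve_0$ draws $\Ocal(W_0/d_s)$ samples.
Appendix~\ref{app:sparse} shows that it can be implemented in expected time
$\Ocal(J(d+W_0))$, storing $\Ocal(Jd+\ell^2)$ numbers.

To reach high accuracy, start from $\by=\mathbf0$ and repeat the update
$\by\leftarrow\by+\Solve_0(\bb-B\by)$, computing each residual exactly by one
pass. By \lemref{lem:solve}, each repetition divides the expected squared error
in the $B$-norm by at least $4$. Let $\delta=z-s_1$, so that
$B\succeq\delta I$. By Markov's inequality, after $\Ocal(\log(1/\zeta))$
repetitions we have, with probability at least $1-\zeta$,
\begin{equation}\label{eq:accurate}
\norm{\by-B^{-1}\bb}~\leq~\zeta\norm\bb/\delta.
\end{equation}

\subsection*{Part III: Recovering the Eigenvector}

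This step follows \cite{gh,ghj}, and we include it for completeness. Draw a
uniformly random unit vector $\bg$. With probability at least $0.99$, we have
$|\inner{\bg,\bv_1}|\geq\chi:=1/(100\sqrt d)$. Let $t$ be a sufficiently large
constant multiple of $\log(1/(\chi\epsilon))$. Given a shift $z$, apply the
solver $t$ times in succession, starting from $\bg$, and call the result
$\bw_t$. If \eqref{eq:accurate} holds each time, then by induction
\[
\norm{\bw_t-B^{-t}\bg}~\leq~\left((1+\zeta)^t-1\right)\delta^{-t}.
\]
For $\zeta\leq\chi\sqrt\epsilon/(100t)$, this is at most
$\chi\sqrt\epsilon\,\delta^{-t}/50$. Since
$\chi\delta^{-t}\leq\norm{B^{-t}\bg}\leq\delta^{-t}$, the estimate
$\hat\delta=\norm{\bw_t}^{-1/t}$ lies in $[\delta/2,2\delta]$.

Start with $z=2$. While $\hat\delta>\lambda$, decrease $z$ by $\hat\delta/4$
and recompute $\bw_t$. Each such update starts from $\delta>\lambda/2$ and
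multiplies $\delta$ by a factor in $[\frac12,\frac78]$. So the assumption
$\delta\geq\lambda/4$ is maintained, and after $\Ocal(\log(2/\lambda))$ updates
we stop with $\delta\leq2\lambda$. (We abort if this count is exceeded.) At
that point, the second eigenvalue of $B^{-1}$ is at most
$\delta/(\delta+\lambda)\leq2/3$ times the first. Hence the component of
$\bw_t$ orthogonal to $\bv_1$ has norm at most
$((2/3)^t+\chi\sqrt\epsilon/50)\delta^{-t}$, while
$\norm{\bw_t}\geq\chi\delta^{-t}/2$. So $\bw=\bw_t/\norm{\bw_t}$ satisfies
$\inner{\bw,\bv_1}^2\geq1-\epsilon$.

Taking $\zeta$ to be a sufficiently large constant power of
$\lambda\epsilon/(2d)$, all the solves succeed with probability at least
$0.99$. There are $\Ocal(\log^3(2d/(\lambda\epsilon)))$ calls to $\Solve_0$ in
total, each accompanied by one pass. Computing $A_{H_0}$ takes time
$\Ocal(d_sn+\ell^2+\sum_i\min\{d_i,\ell\}^2)$. Adding up these costs gives the
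theorem.

\section{Discussion}

We have shown that for points with a bounded number of non-zeros, the
$1/\lambda^2$ term in \eqref{eq:vrpca} is the price of using little memory.
With $M$ bits and few passes, the number of samples needed is
$1/(\lambda^2\sqrt M)$ up to logarithmic factors, until both quantities reach
$\lambda^{-4/3}$. At that point the runtime is $\tO(n+\lambda^{-4/3})$, and a
smaller exponent would give a faster solver for general linear systems.

Several questions remain. First, our runtime contains the term $\sum_id_i^2$,
which comes from forming the heavy block. When $d_s$ is polynomially large, we
do not know whether a runtime of $\tO(d_s(n+\lambda^{-p}))$ is possible for any
$p<2$. Second, the samples in \thmref{thm:lower} are uniform. This includes
sampling by norm, since all the points have norm $1$, but it does not include
adaptive random access between passes. Third, we made no attempt to optimize
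the factor $P^{13}$ or the numerical constants, and the algorithm as stated is
not meant to be practical. Finally, it would be interesting to find the
corresponding exponent for the top $k$ components.

\appendix

\section{Implementing $\Solve_0$ in $\Ocal(J(d+W_0))$ Expected Time}\label{app:sparse}

Each active call stores its iterate as $\by=\alpha\bb+\bp$, where $\bb$ is the
input of the call, $\alpha$ is a scalar and $\bp$ is a sparse vector. A sparse
vector is kept in an array of length $d$, together with a list of the
coordinates in use. Each level has $\Ocal(1)$ such arrays, which are
initialized once and cleared through their lists. The base level returns
$\alpha=1/z_J$ and $\bp=\mathbf0$. A step at level $j<J$ proceeds as follows:
\begin{itemize}
\item Compute the vector
$\bh=A_{H_j}\by+\frac1{m_j}\sum_{\bx\in S}(\bx\inner{\bx,\by}-\bx_{H_j}\inner{\bx_{H_j},\by})$,
one sample at a time. It is supported on $H_j$ and on the supports of the
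sampled points, and depends only on the entries of $\by$ there.
\item Store $\br$ as $(1-z_j\alpha)\bb+(\bh-z_j\bp)$, and call $\Solve_{j+1}$
on this representation.
\item The call returns $\alpha'\br+\bp'$. Add $\alpha'(1-z_j\alpha)$ to
$\alpha$, and add $\alpha'(\bh-z_j\bp)+\bp'$ to $\bp$.
\end{itemize}
An entry of the input at any level can be evaluated in $\Ocal(J)$ time, by
following these representations up to level $0$. So the first item takes
expected time $\Ocal(J(\ell_j^2+d_sm_j))=\Ocal(JW_j)$. The sparse vectors in
the other two items are supported on $H_j$ and on the supports of the points
sampled during the current call, including its recursive calls. By
\eqref{eq:work}, this set has expected size $\Ocal(W_j)$. Hence a step at level
$j$ takes expected time $\Ocal(JW_j)$, excluding its recursive call, and
\eqref{eq:work} bounds the total by $\Ocal(JW_0)$. Initializing the arrays and
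writing out the result take time $\Ocal(Jd)$. The only other storage is
$A_{H_0}$, which has at most $\ell^2$ entries.

\end{document}
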